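# Two-function reverse hypercontractivity for strongly reversible quantum semigroups and full-rank entangled states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse hypercontractivity bounds from below the probability that two correlated events both occur. The quantum version of this two-function bound that was stated for weighted norms was recently found to fail for non-tracial invariant states. We prove a replacement under the original hypotheses. For every finite-dimensional, strongly reversible (GNS-symmetric) quantum Markov semigroup with entropy decay rate $\alpha>0$, the correlation at time $t$ of two tests with stationary probabilities $a,b$ is at least $(ab)^{C\max\{1,1/(\alpha t)\}}$, where $C$ is universal. Next we treat bipartite states satisfying $\omega_{AB}\ge c\,\omega_A\otimes\omega_B$ with $0<c\le1/2$, a class that contains all full-rank states. On any number of copies, they obey a two-function inequality with the optimal classical exponent $1/c$. This exponent fails for $c>2/3$. As an application, distilling one EPR pair with error $\varepsilon$ from unlimited copies of a fixed full-rank distillable state takes $\Theta(\log(1/\varepsilon))$ bits of two-way communication.

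## 1 Introduction

Let $\{P_t:t\ge0\}$ be a reversible Markov semigroup with stationary distribution $\pi$, and suppose that relative entropy decays along it at rate $\alpha$. Mossel, Oleszkiewicz and Sen [MOS13], extending work of Borell [Bor82], showed that

$$\mathbb E_\pi[f\,P_tg]\ \ge\ \|f\|_p\|g\|_q,\qquad f,g\ge0, \tag{1}$$

whenever $p,q\in(0,1)$ and $(1-p)(1-q)\ge e^{-\alpha t}$. This is the *two-function* form of reverse hypercontractivity. For indicator functions, it says that the process passes between two sets with probability at least a fixed power of their measures, whatever the size of the state space. By the reverse Hölder inequality, (1) is equivalent to a comparison between a norm of $P_tg$ of negative order and a norm of $g$ of positive order. The standard proof therefore integrates a log-Sobolev inequality along a path of exponents that crosses zero.

**The quantum case:** Cubitt, Kastoryano, Montanaro and Temme [CKMT15] developed the theory for semigroups whose invariant state is maximally mixed. Beigi, Datta and Rouzé [BDR20] considered strongly reversible semigroups with an arbitrary faithful invariant state $\sigma$. They proved a Stroock–Varopoulos inequality and applied it to the weighted norms $\|X\|_{p,\sigma}=\|\sigma^{1/2p}X\sigma^{1/2p}\|_p$. Their analogue of (1) is [BDR20, Lemma 18].

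Their argument is valid on each side of zero, but the two one-sided limits of $\|X\|_{p,\sigma}$ at $p=0$ can differ. Wu [Wu26a, Remark 5.4] gave a qubit counterexample to the inequality across zero. Recent positive results for KMS-symmetric semigroups [Wu26b] concern exponents inside $(0,1)$, and do not give an analogue of (1). Quantum blowing-up lemmas, such as those of [BT26], concern product states and channels and have losses that depend on the number of factors.

Two questions thus remain. Does entropy decay imply any dimension-free two-function inequality when $\sigma$ is not maximally mixed? And does such an inequality hold for local measurements on many copies of an entangled state?

### 1.1 Our results

All systems in this paper are finite-dimensional. A *test* is an operator $0\le M\le\mathbb I$.

Theorem 4 answers the first question under the hypotheses of [BDR20]. If $\{\Phi_t\}$ is strongly $\sigma$-reversible with entropy decay rate $\alpha>0$, then all tests satisfy

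$$\operatorname{tr}\big[\sigma^{1/2}M\sigma^{1/2}\Phi_t(N)\big]\ \ge\ \big(\operatorname{tr}\sigma M\cdot\operatorname{tr}\sigma N\big)^{K},\qquad K=C\max\Big\{1,\frac1{\alpha t}\Big\}.$$

The constant $C$ is large but universal. In particular, $K$ depends neither on the dimension nor on the spectrum of $\sigma$. Its order in $\alpha t$ is optimal.

The proof does not differentiate norms. A Harnack inequality in time shows that a very small correlation stays very small for a long time. During that time, entropy decay lets us replace the two tests by operators much closer to equilibrium. Repeating these two steps leads to a contradiction.

Theorem 9 answers the second question. If $\omega_{AB}\ge c\,\omega_A\otimes\omega_B$ with $0<c\le1/2$, then for all $n$ and all $X,Y\ge0$,

$$\operatorname{tr}\big[\omega_{AB}^{\otimes n}(X\otimes Y)\big]\ \ge\ \big(\operatorname{tr}\omega_A^{\otimes n}X^c\big)^{1/c}\big(\operatorname{tr}\omega_B^{\otimes n}Y^c\big)^{1/c}.$$

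This is Borell's exponent for correlated bits [Bor82, MORSS06], and it cannot be improved. With a weaker exponent, the inequality was available for classical distributions [MOS13] and for maximally mixed marginals [CKMT15, BDR20]. Corollary 11 deduces a two-function inequality, uniform over tensor powers, for every primitive semigroup at every positive time. No reversibility is needed there.

Some restriction on $c$ is necessary. By Proposition 12, no exponent below $3/2$ works for all states, however close $c$ is to $1$. We do not determine the best exponent for $1/2<c<1$. We also do not revisit the strong converses of [BDR20], whose proofs use the weighted-norm inequality.

### 1.2 Application to entanglement distillation

Ambainis and Yang [AY02] asked how much communication is needed to output one EPR pair of given quality. They settled this when only the fidelity of the whole input is known. For independent depolarized pairs, their bound covers protocols without communication. Theorem 13 shows that $\Theta(\log(1/\varepsilon))$ bits are necessary and sufficient for error $\varepsilon$, given unlimited copies of any fixed full-rank distillable state.

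## 2 Notations

Logarithms are natural unless a base is shown. We write $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$ and

$$\langle X,Y\rangle_\sigma=\operatorname{tr}(\sigma^{1/2}X^\dagger\sigma^{1/2}Y),\qquad [X]_{p,\sigma}=(\operatorname{tr}\sigma X^p)^{1/p}\quad(X\ge0).$$

### 2.1 Fidelity and the geometric mean

For $v,w\ge0$ let $F(v,w)=\|\sqrt v\sqrt w\|_1$. The Bures distance

$$d(v,w)=\min_{U\text{ unitary}}\|\sqrt w-\sqrt v\,U\|_2=\big(\operatorname{tr}v+\operatorname{tr}w-2F(v,w)\big)^{1/2}$$

is a metric. It satisfies $d(\xi\xi^\dagger,\zeta\zeta^\dagger)\le\|\xi-\zeta\|_2$ for rectangular matrices $\xi,\zeta$ of the same shape. For states we have $d(\rho,\sigma)^2\le-2\log F(\rho,\sigma)\le D(\rho\|\sigma)$.

We call $v\ge0$ a *substate* if $\operatorname{tr}v\le1$. For substates, Hölder's inequality gives

$$F(v,w)^2\le\|v^{1/4}w^{1/4}\|_2^2=\operatorname{tr}\sqrt v\sqrt w. \tag{2}$$

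We will use the maximal property of the geometric mean in the following form.

**Lemma 1** ([And79]). *Let $A,B\ge0$ commute and let $Z=Z^\dagger$. If $\begin{pmatrix}A&Z\\Z&B\end{pmatrix}\ge0$, then $Z\le(AB)^{1/2}$.*

### 2.2 Quantum Markov semigroups

A quantum Markov semigroup (QMS) is a family $\Phi_t=e^{-t\mathcal L}$ of unital completely positive maps. Its Schrödinger picture is $\Phi_t^*$. Fix a faithful state $\sigma$ and put $\mathcal E_\sigma(X)=\operatorname{tr}(\sigma X)\mathbb I$.

The QMS is *primitive*, with invariant state $\sigma$, if $\Phi_t\to\mathcal E_\sigma$ as $t\to\infty$. It has *entropy decay rate* $\alpha$ if

$$D(\Phi_t^*\rho\|\sigma)\le e^{-\alpha t}D(\rho\|\sigma)\qquad\text{for all states }\rho\text{ and all }t\ge0. \tag{3}$$

In terms of the $1$-log-Sobolev constant of [BDR20], one can take $\alpha=4\alpha_1(\mathcal L)$.

The QMS is *strongly $\sigma$-reversible* if $\mathcal L$ is self-adjoint for the inner product $\operatorname{tr}(\sigma X^\dagger Y)$. We assume this in the rest of this section and in Sections 3 and 4. By [CM17] and [BDR20, Lemmas 12 and 13], $\Phi_t$ is then self-adjoint for $\langle\cdot,\cdot\rangle_\sigma$. Moreover, for each $t$ there are finitely many operators $V_k$ and numbers $\nu_k>0$ such that

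$$\Phi_t^*(X)=\sum_kV_kXV_k^\dagger,\qquad \sigma V_k=\nu_kV_k\sigma,\qquad \sum_kV_k^\dagger V_k=\sum_k\nu_k^{-1}V_kV_k^\dagger=\mathbb I. \tag{4}$$

The last identity is a restatement of $\Phi_t^*(\sigma)=\sigma$.

Define $T_t$ by $T_t(\sigma^{1/4}X\sigma^{1/4})=\sigma^{1/4}\Phi_t(X)\sigma^{1/4}$. Then

$$T_t(Y)=\sum_k\nu_k^{-1/2}V_kYV_k^\dagger. \tag{5}$$

So $\{T_t\}$ is a semigroup of positive maps that fix $\sqrt\sigma$ and are self-adjoint for the Hilbert–Schmidt inner product. By (4) and (5), $T_t(Y)$ is the row $(V_kY)_k$ multiplied by the isometric column $(\nu_k^{-1/2}V_k^\dagger)_k$. This gives the first of the inequalities

$$T_t(Y)T_t(Y)^\dagger\le\Phi_t^*(YY^\dagger),\qquad T_t(Y)^\dagger T_t(Y)\le\Phi_t^*(Y^\dagger Y), \tag{6}$$

and the second follows on replacing $Y$ by $Y^\dagger$. In particular $T_t$ is a Hilbert–Schmidt contraction. Hence $T_t=e^{-tH}$ for a positive semidefinite superoperator $H$.

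## 3 Harnack inequalities in time

Our first lemma compares a correlation with its values at earlier times.

**Lemma 2.** *For all tests $M,N$ and $0\le s\le t$,*

$$\langle M,\Phi_sN\rangle_\sigma^2\le\langle M,\Phi_tN\rangle_\sigma.$$

*Proof.* Put $Y=\Phi_sN$ and $r=(t-s)/2$. Let $L_X$ and $R_X$ denote left and right multiplication by $X$ on the Hilbert–Schmidt space. By (6),

$$T_rL_MT_r\le L_{\Phi_rM},\qquad T_rR_YT_r\le R_{\Phi_rY}.$$

Let $Z=T_r(L_MR_Y)^{1/2}T_r$. The block operator with diagonal entries $T_rL_MT_r$, $T_rR_YT_r$ and off-diagonal entries $Z$ is positive. Enlarging the diagonal and applying Lemma 1 gives $Z\le(L_{\Phi_rM}R_{\Phi_rY})^{1/2}$.

The unit vector $\Omega=\sqrt\sigma$ is fixed by $T_r$, and $0\le L_MR_Y\le1$. Therefore

$$\langle M,Y\rangle_\sigma=\langle\Omega,L_MR_Y\Omega\rangle\le\langle\Omega,Z\Omega\rangle\le\langle\Omega,L_{\Phi_rM}R_{\Phi_rY}\Omega\rangle^{1/2}=\langle M,\Phi_tN\rangle_\sigma^{1/2}.\qquad\square$$

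For later times we use analyticity. For substates $v,v'$ define

$$G_t(v,v')=\max_{0\le s\le t}\operatorname{tr}\big[\sqrt v\,T_s\sqrt{v'}\big]\in[0,1].$$

**Lemma 3.** *For $0<t\le u$ we have $G_u(v,v')\le G_t(v,v')^{t/(2u)}$.*

*Proof.* The function $f(z)=\operatorname{tr}[\sqrt v\,e^{-zH}\sqrt{v'}]$ is entire. It satisfies $|f|\le1$ on the right half-plane and $0\le f\le G_t$ on $[0,t]$.

The map $z\mapsto\sqrt{z^2-t^2}$ takes the right half-plane slit along $(0,t]$ conformally onto the right half-plane. It takes the two sides of the slit to $i[-t,t]$. So the harmonic measure of the slit, seen from a real point $s>t$, is $\frac2\pi\arcsin(t/s)\ge t/(2s)$. The two-constants theorem [Ran95] gives $f(s)\le G_t^{t/(2s)}$, and the claim follows. $\square$

## 4 From entropy decay to reverse hypercontractivity

**Theorem 4.** *Let $\{\Phi_t\}$ be a strongly $\sigma$-reversible QMS with entropy decay rate $\alpha>0$. For $t>0$ put $K=C\max\{1,1/(\alpha t)\}$, where $C=10^{11}$.*

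*(i) For all tests $M,N$,*

$$\langle M,\Phi_tN\rangle_\sigma\ge(\operatorname{tr}\sigma M\cdot\operatorname{tr}\sigma N)^K.$$

*(ii) For all states $\rho,\rho'$,*

$$-\log F(\Phi_t^*\rho,\Phi_t^*\rho')\le K\big(1+D(\rho\|\sigma)+D(\rho'\|\sigma)\big).$$

*(iii) For $p=1/(2K)$ and all $X,Y\ge0$,*

$$\langle X,\Phi_tY\rangle_\sigma\ge4^{-1/p}[X]_{p,\sigma}[Y]_{p,\sigma}.$$

*If every tensor power of the semigroup has entropy decay rate $\alpha$, the factor $4^{-1/p}$ can be omitted.*

We have not optimized $C$. The main difficulty is that (3) concerns $\Phi_t^*(v)$, whereas Lemma 3 concerns $T_t\sqrt v$. Inequality (6) gives $(T_t\sqrt v)^2\le\Phi_t^*(v)$, and we need an approximate converse. This is Lemma 7.

### 4.1 Level projections

We represent a positive operator by its spectral projections, a device that goes back to Connes [Con76]. The construction below is an elementary counterpart of the crossed product used to reduce non-tracial problems to tracial ones [HJX10].

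Consider operator-valued functions on $(0,\infty)$ with finitely many steps. Products and inequalities are taken pointwise. For such a function $X$ of bounded support, put

$$J(X)=\int_0^\infty X(r)\,dr,\qquad\tau(X)=\operatorname{tr}J(X).$$

For $v\ge0$ let $\Pi_v(r)=\mathbf 1\{v>r\}$ and $\Pi_v^\perp=\mathbb I-\Pi_v$. Then $J(\Pi_v)=v$.

Suppose that $0\le X\le\mathbb I$ has bounded support, and let $Q=\Pi_u$ for some $u\ge0$. Then

$$J(QXQ)\le u,\qquad \operatorname{tr}J(QXQ)=\tau(XQ),\qquad d\big(J(QXQ),J(X)\big)\le\tau(XQ^\perp)^{1/2}. \tag{7}$$

For the last inequality, let $\xi$ be the row of the values of $X^{1/2}$ on the common steps, each weighted by the square root of the step length. Define $\zeta$ in the same way from $QX^{1/2}$. Then $\xi\xi^\dagger=J(X)$, $\zeta\zeta^\dagger=J(QXQ)$ and $\|\xi-\zeta\|_2^2=\tau(XQ^\perp)$.

The next estimate is a variant of Li's converse argument for hypothesis testing [Li14].

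**Lemma 5.** *Let $v\ge0$, let $w$ be a state and let $\delta>0$. Then*

$$\tau\big(\Pi_w\Pi^\perp_{v/\delta^2}\big)^{1/2}\le d(v,w)+\delta.$$

*If $w\le v$, the left-hand side is at most $\delta$.*

*Proof.* Write $v=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $w=\sum_j\mu_j|f_j\rangle\langle f_j|$ in orthonormal bases. Let $S=\{(i,j):\lambda_i<\delta^2\mu_j\}$. Integrating over $r$ gives

$$\tau\big(\Pi_w\Pi^\perp_{v/\delta^2}\big)\le\sum_S\mu_j|\langle e_i|f_j\rangle|^2=\sum_S|\langle e_i|\sqrt w|f_j\rangle|^2. \tag{8}$$

For any contraction $U$,

$$\sum_S|\langle e_i|\sqrt v\,U|f_j\rangle|^2\le\delta^2\sum_j\mu_j\|Uf_j\|^2\le\delta^2.$$

By the triangle inequality in $\ell^2(S)$, the square root of the right-hand side of (8) is at most $\|\sqrt w-\sqrt v\,U\|_2+\delta$. This gives the first claim. If $w\le v$, there is a contraction $U$ with $\sqrt w=\sqrt v\,U$, which gives the second. $\square$

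We also need a version of the substate theorem of Jain, Radhakrishnan and Sen [JRS09]. We include a short proof.

**Lemma 6.** *Let $\rho$ be a state with $D(\rho\|\sigma)\le y$, where $y\ge1$, and let $0<\delta\le1/2$. There is a state $w\le e^{3y/\delta^2}\sigma$ with $d(\rho,w)\le2\delta$.*

*Proof.* Let $(\lambda_i,e_i)$ and $(\mu_j,f_j)$ be the eigenvalues and eigenvectors of $\sigma$ and $\rho$. Under the distribution $\mu_j|\langle e_i|f_j\rangle|^2$, the variable $\ell=\log(\mu_j/\lambda_i)$ satisfies $\mathbb E\ell=D(\rho\|\sigma)$ and $\mathbb Ee^{-\ell}\le1$. Since $\max\{\ell,0\}\le\ell+e^{-\ell}$, we get $\Pr(\ell>s)\le2y/s$ for $s>0$.

Take $s=2y/\delta^2$ and $Q=\Pi_{e^s\sigma}$. As in (8), $\tau(\Pi_\rho Q^\perp)\le\Pr(\ell>s)\le\delta^2$. By (7), the operator $w_0=J(Q\Pi_\rho Q)$ satisfies

$$w_0\le e^s\sigma,\qquad 1-\delta^2\le\operatorname{tr}w_0\le1,\qquad d(w_0,\rho)\le\delta.$$

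Normalizing $w_0$ multiplies it by at most $4/3$ and moves it by at most $\delta^2$ in the metric $d$. $\square$

### 4.2 Comparison of the two evolutions

**Lemma 7.** *Let $v\ge0$, and let $w$ be a state with $w\le e^x\sigma$. For all $t\ge0$ and $\delta>0$ there is a substate $\hat v$ such that*

$$\sqrt{\hat v}\le e^x\delta^{-5}\,T_t\sqrt v,\qquad d(\hat v,\Phi_t^*w)\le d(v,w)+3\delta.$$

The coefficient of $d(v,w)$ is exactly one. This is what will allow us to iterate the lemma arbitrarily many times.

*Proof.* With $V_k,\nu_k$ as in (4), define

$$\Psi(X)(r)=\sum_k\nu_k^{-1}V_kX(r/\nu_k)V_k^\dagger,\qquad \Psi^*(X)(r)=\sum_kV_k^\dagger X(\nu_kr)V_k.$$

Both maps are positive and unital. A change of variables shows that they are adjoint with respect to $\tau$, and that $J\circ\Psi=\Phi_t^*\circ J$. Since $f(\sigma)V_k=V_kf(\nu_k\sigma)$ for every function $f$, the map $\Psi^*$ fixes $\Pi_{\lambda\sigma}$ for every $\lambda>0$.

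Put $X=\Psi(\Pi_w)$, so that $0\le X\le\mathbb I$ and $J(X)=\Phi_t^*w$. Also put

$$Y=T_t\sqrt v,\qquad L=e^x\delta^{-5},\qquad E=\Pi_{e^x\sigma/\delta^2},\qquad P=\Pi_{v/\delta^2},\qquad Q=\Pi_{L^2Y^2}.$$

We take $\hat v=J(QXQ)$. By (7) it is a substate with $\hat v\le L^2Y^2$. Operator monotonicity of the square root gives $\sqrt{\hat v}\le LY$. It remains to prove

$$\tau(XQ^\perp)^{1/2}\le d(v,w)+3\delta. \tag{9}$$

We first replace $Q^\perp$ by a projection of controlled trace. Let $Z(r)$ be the projection onto the range of $Q^\perp(r)E(r)$. Then $Z\le Q^\perp$, and comparing ranks gives $\tau(Z)\le\tau(E)=e^x/\delta^2$. The projection $Q^\perp-Z$ annihilates $E$, so $Q^\perp\le Z+E^\perp$. By the second part of Lemma 5,

$$\tau(XE^\perp)=\tau\big(\Pi_w\Psi^*(E^\perp)\big)=\tau(\Pi_wE^\perp)\le\delta^2. \tag{10}$$

Next let $W=\Psi^*(Z)$, so that $0\le W\le\mathbb I$. Decompose $W^{1/2}\Pi_w=W^{1/2}P\Pi_w+W^{1/2}P^\perp\Pi_w$. The triangle inequality in $L^2(\tau)$ and the first part of Lemma 5 give

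$$\tau(XZ)^{1/2}=\tau(W\Pi_w)^{1/2}\le\tau(WP)^{1/2}+d(v,w)+\delta. \tag{11}$$

Finally, $P(r)\le\sqrt v/(\delta\sqrt r)$. By (5), it follows that $\Psi(P)(r)\le Y/(\delta\sqrt r)$. On the other hand, $Z\le Q^\perp$ implies $Z(r)YZ(r)\le(\sqrt r/L)Z(r)$. Hence

$$\tau(WP)=\tau\big(Z\,\Psi(P)\big)\le\frac{\tau(Z)}{\delta L}\le\delta^2. \tag{12}$$

Together, (10), (11) and (12) give (9). $\square$

### 4.3 The iteration

**Proposition 8.** *Under the hypotheses of Theorem 4, all states $\rho,\rho'$ satisfy*

$$-\log G_t(\rho,\rho')\le\frac K{10}\big(1+D(\rho\|\sigma)+D(\rho'\|\sigma)\big).$$

*Proof.* Rescale time so that $\alpha=1$, and let $\Delta=1+D(\rho\|\sigma)+D(\rho'\|\sigma)$. For $j\ge0$ define

$$\delta_j=\frac{2^{-j}}{100},\qquad t_j=30(j+1),\qquad y_0=100\Delta,\qquad y_{j+1}=\frac{300\,e^{-t_j}}{\delta_j^2}\,y_j.$$

The sequence $y_j$ decreases to zero. Let $m\ge1$ be the first index with $y_m<1$.

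Starting from $v_0=\rho_0=\rho$, we construct substates $v_j$ and states $\rho_j$ for $j\le m$ such that

$$D(\rho_j\|\sigma)\le\frac{y_j}{100},\qquad d(v_j,\rho_j)\le5\sum_{i<j}\delta_i, \tag{13}$$

and, for $j<m$,

$$\sqrt{v_{j+1}}\le e^{4y_j/\delta_j^2}\,T_{t_j}\sqrt{v_j}. \tag{14}$$

Let $j<m$ and $x=3y_j/\delta_j^2$. Lemma 6 gives a state $w\le e^x\sigma$ with $d(\rho_j,w)\le2\delta_j$. Set $\rho_{j+1}=\Phi_{t_j}^*w$. By (3),

$$D(\rho_{j+1}\|\sigma)\le e^{-t_j}x=y_{j+1}/100.$$

Let $v_{j+1}$ be the substate given by Lemma 7 for $v_j,w,t_j,\delta_j$. Then $d(v_{j+1},\rho_{j+1})\le d(v_j,\rho_j)+5\delta_j$. Inequality (14) holds because $\delta_j^{-5}\le e^{1/\delta_j^2}$ and $y_j\ge1$. This completes the construction.

Construct $v_j'$ from $\rho'$ in the same way, and put $g_j=-\log G_1(v_j,v_j')$.

By (13), $d(\rho_m,\sigma)\le1/10$ and $d(v_m,\rho_m)\le1/10$. So there is a unitary $U$ such that $\sqrt{v_m}\,U$ is within $1/5$ of $\sqrt\sigma$ in Hilbert–Schmidt norm. The same holds for $v_m'$. Taking the inner product of these two operators gives

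$$F(v_m,v_m')\ge1-\tfrac25-\tfrac1{25}>\tfrac12.$$

Hence $g_m\le2$ by (2).

Now use (14), the positivity and self-adjointness of $T_s$, and then Lemma 3:

$$G_1(v_{j+1},v_{j+1}')\le e^{8y_j/\delta_j^2}\,G_{1+2t_j}(v_j,v_j')\le e^{8y_j/\delta_j^2}\,G_1(v_j,v_j')^{1/(5t_j)}.$$

That is, $g_j\le5t_j(g_{j+1}+8y_j/\delta_j^2)$. Since $g_m\le2\le y_{m-1}/\delta_{m-1}^2$, backward induction gives

$$g_0\le9\sum_{j<m}b_j,\qquad b_j=\frac{y_j}{\delta_j^2}\prod_{i\le j}5t_i.$$

We have $b_{j+1}/b_j=6\cdot10^7\,t_{j+1}4^je^{-t_j}<1/2$ and $b_0=1.5\cdot10^8\Delta$. Therefore $g_0\le18b_0\le3\cdot10^9\Delta$.

For $t\ge1$ the proposition follows from $G_t\ge G_1$. For $t<1$, Lemma 3 gives $-\log G_t\le2g_0/t$. $\square$

*Proof of Theorem 4.* (i) Let $a=\operatorname{tr}\sigma M$ and $b=\operatorname{tr}\sigma N$. We may assume $ab>0$. Put $x=-\log(ab)$. If $x\le1/2$, then $\langle\mathbb I-M,\Phi_t(\mathbb I-N)\rangle_\sigma\ge0$ gives

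$$\langle M,\Phi_tN\rangle_\sigma\ge a+b-1\ge1-x\ge e^{-2x}.$$

Suppose that $x>1/2$. The operator $\xi=\sigma^{1/4}M\sigma^{1/4}$ satisfies $0\le\xi\le\sqrt\sigma$ and $\|\xi\|_2\ge\operatorname{tr}\xi\sqrt\sigma=a$. So the state $\rho=\xi^2/\|\xi\|_2^2$ satisfies $\sqrt\rho\le\sqrt\sigma/a$. By operator monotonicity of the logarithm, $D(\rho\|\sigma)\le2\log(1/a)$. Define $\rho'$ from $N$ in the same way. Lemma 2 gives

$$\langle M,\Phi_tN\rangle_\sigma^{1/2}\ge\max_{s\le t}\langle M,\Phi_sN\rangle_\sigma\ge ab\,G_t(\rho,\rho').$$

By Proposition 8, $-\log\langle M,\Phi_tN\rangle_\sigma\le2x+\frac K5(1+2x)\le Kx$.

(ii) By (6), $T_r\sqrt\rho\le\sqrt{\Phi_r^*\rho}$. For $r\le t$, monotonicity of the fidelity under channels then gives

$$F(\Phi_t^*\rho,\Phi_t^*\rho')\ge\operatorname{tr}\sqrt{\Phi_r^*\rho}\sqrt{\Phi_r^*\rho'}\ge\operatorname{tr}\big[\sqrt\rho\,T_{2r}\sqrt{\rho'}\big].$$

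So the fidelity is at least $G_t(\rho,\rho')$, and Proposition 8 applies.

(iii) Let $m_X=\sup_{\lambda>0}\lambda\,(\operatorname{tr}\sigma\mathbf 1\{X\ge\lambda\})^K$, and define $m_Y$ likewise. Since $X\ge\lambda\mathbf 1\{X\ge\lambda\}$, part (i) gives $\langle X,\Phi_tY\rangle_\sigma\ge m_Xm_Y$. Also,

$$\operatorname{tr}\sigma X^p\le\int_0^\infty\min\{1,m_X^{2p}/u^2\}\,du=2m_X^p.$$

This proves the first claim. For the second, apply the first to $X^{\otimes n}$ and $Y^{\otimes n}$, take $n$-th roots, and let $n\to\infty$. $\square$

## 5 Tensorization

For product systems, a different argument gives the optimal exponent and needs no semigroup.

**Theorem 9.** *Let $0<c\le1/2$. Let $\omega_i$ be states on $A_iB_i$ with $\omega_i\ge c\,\omega_{A_i}\otimes\omega_{B_i}$ for $1\le i\le n$. Put $\omega=\bigotimes_i\omega_i$, with marginals $\omega_A$ on $A=A_1\cdots A_n$ and $\omega_B$ on $B=B_1\cdots B_n$. Then for all $X\ge0$ on $A$ and $Y\ge0$ on $B$,*

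$$\operatorname{tr}[\omega(X\otimes Y)]\ge[X]_{c,\omega_A}[Y]_{c,\omega_B}.$$

*In particular, all tests satisfy*

$$\operatorname{tr}[\omega(M\otimes N)]\ge(\operatorname{tr}\omega_AM\cdot\operatorname{tr}\omega_BN)^{1/c}. \tag{15}$$

Let $\pi_i=\omega_{A_i}\otimes\omega_{B_i}$ and write $\omega_i=(1-c)\gamma_i+c\pi_i$. Then $\gamma_i$ is a state with the same marginals as $\omega_i$. For a complex number $u$ define

$$\omega(u)=\bigotimes_i\big((1-u)\gamma_i+u\pi_i\big).$$

Thus $\omega(c)=\omega$ and $\omega(1)=\omega_A\otimes\omega_B$. We will interpolate between the two estimates below. The proof of the second is related to Haagerup's Cauchy–Schwarz inequality for tensor products [Pis96].

**Lemma 10.** *Let $X$ and $Y$ be normal operators on $A$ and $B$.*

*(a) If $|u-1|\le1$, then $|\operatorname{tr}[\omega(u)(X\otimes Y)]|^2\le\operatorname{tr}\omega_A|X|^2\cdot\operatorname{tr}\omega_B|Y|^2$.*

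*(b) If $|u-c|\le c$, then $|\operatorname{tr}[\omega(u)(X\otimes Y)]|^2\le\operatorname{tr}[\omega(|X|^2\otimes|Y|^2)]$.*

*Proof.* (a) Let $\mathcal E_i$ act as $X\mapsto\operatorname{tr}(\omega_{A_i}X)\mathbb I$ on the $i$-th factor. It is an orthogonal projection for the semi-inner product $\operatorname{tr}(\omega_AX^\dagger X')$. Hence $\Lambda=\prod_i\big(\mathcal E_i+(1-u)(\mathrm{id}-\mathcal E_i)\big)$ is a contraction for the associated seminorm. We have

$$\operatorname{tr}[\omega(u)(X\otimes Y)]=\operatorname{tr}[\omega(0)(\mathbb I\otimes Y)(\Lambda X\otimes\mathbb I)].$$

The Cauchy–Schwarz inequality for the state $\omega(0)$ proves the claim.

(b) Write $u=c(1-z)$ with $|z|\le1$. Take two copies $A_i^+B_i^+$ and $A_i^-B_i^-$ of each $\gamma_i$, and let $\Gamma(\cdot)$ denote expectation in their product state. For $x\in\{\pm1\}^n$, let $X_x$ be $X$ acting on $A_1^{x_1}\cdots A_n^{x_n}$. Define $Y_y$ likewise. Then

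$$\Gamma(X_x\otimes Y_y)=\operatorname{tr}\Big[\Big(\bigotimes_i\theta_i\Big)(X\otimes Y)\Big],\qquad\theta_i=\begin{cases}\gamma_i,&x_i=y_i,\\ \pi_i,&x_i\ne y_i.\end{cases} \tag{16}$$

Let $S$ be a random subset of $\{1,\dots,n\}$ that contains each index independently with probability $2c$. This is where we use $c\le1/2$. Given $S$, let $x,y$ be independent, uniform on the coordinates in $S$, and equal to $+1$ elsewhere. Expand $X_x=\sum_{I\subseteq S}\hat X_I\prod_{i\in I}x_i$, and similarly $Y_y$. Define

$$W=\mathbb E_{x,y}\Big[\prod_{i\in S}(1+zx_iy_i)\,X_x\otimes Y_y\Big]=\sum_{I\subseteq S}z^{|I|}\hat X_I\otimes\hat Y_I,$$

and put $\bar X=\mathbb E_x|X_x|^2$ and $\bar Y=\mathbb E_y|Y_y|^2$.

In $\Gamma(W)$, a site of $S$ contributes $\frac{1+z}2\gamma_i+\frac{1-z}2\pi_i$ by (16), and any other site contributes $\gamma_i$. The same computation with $z=0$ applies to $\bar X\otimes\bar Y$. Hence

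$$\mathbb E_S\Gamma(W)=\operatorname{tr}[\omega(u)(X\otimes Y)],\qquad\mathbb E_S\Gamma(\bar X\otimes\bar Y)=\operatorname{tr}[\omega(|X|^2\otimes|Y|^2)]. \tag{17}$$

By Parseval's identity and normality, $\bar X=\sum_I\hat X_I\hat X_I^\dagger=\sum_I\hat X_I^\dagger\hat X_I$, and likewise for $\bar Y$. So for $|\zeta|=1$,

$$\begin{pmatrix}\bar X\otimes\mathbb I&\zeta W\\ \bar\zeta W^\dagger&\mathbb I\otimes\bar Y\end{pmatrix}\ge\sum_IC_IC_I^\dagger\ge0,\qquad C_I=\begin{pmatrix}\zeta z^{|I|}\hat X_I\otimes\mathbb I\\ \mathbb I\otimes\hat Y_I^\dagger\end{pmatrix}.$$

Replacing $X,Y,z,\zeta$ by their adjoints and conjugates shows that the matrix remains positive when its off-diagonal entries are exchanged. Average the two matrices and apply Lemma 1:

$$\tfrac12(\zeta W+\bar\zeta W^\dagger)\le(\bar X\otimes\bar Y)^{1/2}.$$

By concavity of the square root,

$$\operatorname{Re}\big(\zeta\,\mathbb E_S\Gamma(W)\big)\le\big(\mathbb E_S\Gamma(\bar X\otimes\bar Y)\big)^{1/2}.$$

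Optimizing over $\zeta$ and using (17) proves (b). $\square$

*Proof of Theorem 9.* By continuity we may assume $X,Y>0$. The function

$$f(s)=\operatorname{tr}\big[\omega(c/s)(X^s\otimes Y^s)\big]$$

is analytic and bounded on the strip $c/2\le\operatorname{Re}s\le1/2$. Put

$$h=f(c)=\operatorname{tr}\omega_AX^c\cdot\operatorname{tr}\omega_BY^c>0,\qquad g=\operatorname{tr}[\omega(X\otimes Y)].$$

On the line $\operatorname{Re}s=c/2$ we have $|c/s-1|=1$, so $|f(s)|\le h^{1/2}$ by Lemma 10(a). On the line $\operatorname{Re}s=1/2$ we have $|c/s-c|=c$, so $|f(s)|\le g^{1/2}$ by Lemma 10(b).

Now $c=(1-\vartheta)\frac c2+\vartheta\frac12$ with $\vartheta=c/(1-c)\le1$. The three-lines theorem gives $h\le h^{(1-\vartheta)/2}g^{\vartheta/2}$. Since $\vartheta/(1+\vartheta)=c$, this is $h\le g^c$. Finally, (15) follows from $M^c\ge M$ and $N^c\ge N$. $\square$

*Remark 1.* The exponent is optimal. Let $x,y$ be uniform signs with $\mathbb E\,xy=1-c$, and take $X=e^{\epsilon x}$ and $Y=e^{-\epsilon y}$. Then

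$$\log\mathbb E\,XY=c\epsilon^2+O(\epsilon^4),\qquad\log\big([X]_p[Y]_p\big)=p\epsilon^2+O(\epsilon^4).$$

So no order $p>c$ is possible. The same example, with $c=1-e^{-t}$, lies inside the qubit depolarizing semigroup. All tensor powers of that semigroup have entropy decay rate $1$ [BDR20, Theorem 19]. By the proof of Theorem 4(iii), any exponent $K$ valid in Theorem 4(i) for $\alpha=1$ is at least $1/(2t)$.

**Corollary 11.** *Let $\{\Phi_t\}$ be a primitive QMS with faithful invariant state $\sigma$, not necessarily reversible. For every $t>0$ there is $c\in(0,1/2]$ such that, for all $n$ and all $X,Y\ge0$,*

$$\langle X,\Phi_t^{\otimes n}Y\rangle_{\sigma^{\otimes n}}\ge[X]_{c,\sigma^{\otimes n}}[Y]_{c,\sigma^{\otimes n}}.$$

*For the generalized depolarizing semigroup $\Phi_t=e^{-t}\mathrm{id}+(1-e^{-t})\mathcal E_\sigma$, one can take $c=\min\{1-e^{-t},1/2\}$.*

*Proof.* The determinant of the Choi matrix of $\Phi_s$ is analytic in $s$. It is nonzero for large $s$, because $\sigma$ is faithful. So it is nonzero for some $s\in(0,t)$, and then $\Phi_s-c\mathcal E_\sigma$ is completely positive for some $c\in(0,1/2]$. Composing with $\Phi_{t-s}$ shows that $\Phi_t-c\mathcal E_\sigma$ is completely positive. In the depolarizing case this holds with the stated $c$.

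Write $\sigma=\sum_js_j|j\rangle\langle j|$ and let $|\psi\rangle=\sum_j\sqrt{s_j}|jj\rangle$. The state $\omega=(\mathrm{id}\otimes\Phi_t^*)(|\psi\rangle\langle\psi|)$ has both marginals equal to $\sigma$, and $\omega\ge c\,\sigma\otimes\sigma$. Moreover,

$$\operatorname{tr}[\omega^{\otimes n}(X^T\otimes Y)]=\langle X,\Phi_t^{\otimes n}Y\rangle_{\sigma^{\otimes n}}. \tag{18}$$

Now apply Theorem 9. $\square$

For classical distributions, the exponent in (15) can be taken to tend to $1$ as $c\to1$ [MOS13]. Entangled states behave differently.

**Proposition 12.** *Let $0<c<1$ and $0<K<3/2$. There are a two-qubit state $\omega\ge c\,\omega_A\otimes\omega_B$, an integer $n$ and tests $M,N$ such that*

$$\operatorname{tr}[\omega^{\otimes n}(M\otimes N)]<\big(\operatorname{tr}\omega_A^{\otimes n}M\cdot\operatorname{tr}\omega_B^{\otimes n}N\big)^K.$$

The proof is in the Appendix. It shows that Theorem 9 fails for $2/3<c<1$. The example comes from a generalized depolarizing semigroup through (18), so the exponent in Theorem 4(i) cannot tend to $1$ as $\alpha t\to\infty$ either. In particular, the classical range of exponents in (1) is not recovered by restricting to tests.

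## 6 Application: distillation with limited communication

Alice and Bob share $n$ copies of a state $\omega_{AB}$ and unlimited randomness. In a *$k$-bit protocol* they apply local quantum operations and exchange at most $k$ classical bits in total, over any number of rounds. Each then outputs a qubit.

The *error* of the protocol is $1-\langle\phi|\eta|\phi\rangle$, where $\eta$ is the output state and $|\phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. Let $k_\omega(\varepsilon)$ be the least $k$ for which error at most $\varepsilon$ is achievable with some $n$. The state is *distillable* if $k_\omega(\varepsilon)<\infty$ for every $\varepsilon>0$.

**Theorem 13.** *If $\omega\ge c\,\omega_A\otimes\omega_B$ with $0<c\le1/2$, then*

$$k_\omega(\varepsilon)\ge\frac c{1-c}\log_2\frac1{4\varepsilon}-3.$$

*For every full-rank distillable $\omega$ we have $k_\omega(\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$, with constants depending on $\omega$.*

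*Proof.* Fix a value of the shared randomness for which the error is at most $\varepsilon$. The protocol is then a channel $\sum_m\mathcal A_m\otimes\mathcal B_m$. Here $m$ ranges over at most $2^k$ transcripts, and $\mathcal A_m,\mathcal B_m$ are completely positive and trace non-increasing.

Let $P_j\otimes Q_j$, for $1\le j\le4$, be the projections onto $|01\rangle$, $|10\rangle$, $|{+-}\rangle$ and $|{-+}\rangle$. Diagonalizing in the Bell basis shows that

$$\mathbb I-|\phi\rangle\langle\phi|\ \le\ \sum_jP_j\otimes Q_j\ \le\ 2(\mathbb I-|\phi\rangle\langle\phi|). \tag{19}$$

Consider the product test $\mathcal A_m^*(P_j)\otimes\mathcal B_m^*(Q_j)$. Let $p_{mj}$ be its probability under $\omega^{\otimes n}$, and $q_{mj}$ its probability under $(\omega_A\otimes\omega_B)^{\otimes n}$. By (15), $p_{mj}\ge q_{mj}^{1/c}$.

On the product input the output is separable, so its overlap with $\phi$ is at most $1/2$. Thus (19) gives $\sum q_{mj}\ge1/2$ and $\sum p_{mj}\le2\varepsilon$. By convexity,

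$$2\varepsilon\ge\sum_{m,j}q_{mj}^{1/c}\ge(2^{k+2})^{1-1/c}\,2^{-1/c}.$$

Equivalently, $4\varepsilon\ge2^{-(k+3)(1/c-1)}$. This is the lower bound, and every full-rank state satisfies its hypothesis for some $c$.

The upper bound is standard. There is $\theta>0$ such that, for all large $\ell$, some stabilizer code of length $\ell$ encodes a qubit and corrects $\theta\ell$ errors [CS96]. Run a fixed protocol with error at most $\theta/2$ independently $\ell$ times, and twirl each output over the Pauli group. This uses $O(\ell)$ bits and gives $\ell$ EPR pairs with independent Pauli errors, each of probability at most $\theta/2$. Comparing syndromes [BDSW96] uses $O(\ell)$ further bits. It yields a perfect pair unless more than $\theta\ell$ errors occurred, which has probability $e^{-\Omega(\ell)}$. $\square$

Theorem 9 also limits the nonlocality obtainable from unlimited noisy entanglement. This setting is studied for noisy EPR pairs in [KL26].

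**Corollary 14.** *Let $\omega\ge c\,\omega_A\otimes\omega_B$ with $0<c\le1/2$. Consider a two-player nonlocal game with classical value $v$ and at most $r$ answers per player. Every strategy using any number of copies of $\omega$ loses with probability at least $r^{2-2/c}(1-v)$.*

*Proof.* After fixing any shared randomness, (15) gives $P(a,b|x,y)\ge P(a|x)^{1/c}P(b|y)^{1/c}$. By convexity, each factor sums over its answer to at least $r^{1-1/c}$. So $P$ dominates $r^{2-2/c}$ times a classical product strategy, and that strategy loses with probability at least $1-v$. $\square$

## Appendix: Proof of Proposition 12

Fix $c$ and let $\epsilon>0$ be small. Put

$$|\psi\rangle=\sqrt{1-\epsilon^2}\,|00\rangle+\epsilon|11\rangle,\qquad\sigma=\operatorname{diag}(1-\epsilon^2,\epsilon^2),\qquad\omega=(1-c)|\psi\rangle\langle\psi|+c\,\sigma\otimes\sigma.$$

Take $n\ge\epsilon^{-2}$. Write $\langle Z\rangle=\operatorname{tr}\omega^{\otimes n}Z$, and let $\|Z\|=\langle Z^\dagger Z\rangle^{1/2}$.

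Let $a=n^{-1/2}\sum_i|0\rangle\langle1|_{A_i}$, and define $b$ in the same way on Bob's side. Define $h>0$ by

$$h^2=\langle ab\rangle=(1-c)\epsilon\sqrt{1-\epsilon^2}.$$

When we expand moments of $a$ and $b$, every term in which some site occurs exactly once vanishes. Also $\langle a^\dagger b\rangle=0$. This gives

$$\langle a\rangle=\langle b\rangle=0,\qquad\|a\|=\|b\|=\epsilon,\qquad\|a^2\|^2\le2\epsilon^4,\qquad\|ab-h^2\|^2\le\epsilon^4+\frac{\epsilon^2}n\le2\epsilon^4.$$

Set $X=(a-h)^\dagger(a-h)$ and $Y=(b+h)^\dagger(b+h)$. Then

$$\langle X\otimes Y\rangle^{1/2}=\|(ab-h^2)+h(a-b)\|\le\sqrt2\epsilon^2+2h\epsilon=O(\epsilon^{3/2}).$$

On the other hand, $\langle X\rangle=h^2+\epsilon^2$. Since $[a,a^\dagger]\le\mathbb I$,

$$\langle X^2\rangle\le\langle X\rangle+\|(a-h)^2\|^2\le\langle X\rangle+(\sqrt2\epsilon^2+2h\epsilon+h^2)^2=\langle X\rangle+O(\epsilon^2).$$

The test $M=\min\{X,1\}$ satisfies $X-X^2/4\le M\le X$. Hence $\langle M\rangle\ge\frac34(1-c)\epsilon-O(\epsilon^2)$, and the same holds for $N=\min\{Y,1\}$.

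Thus $\langle M\rangle\langle N\rangle=\Omega(\epsilon^2)$, whereas $\langle M\otimes N\rangle\le\langle X\otimes Y\rangle=O(\epsilon^3)$. Since $2K<3$, the proposition follows for small $\epsilon$. $\square$
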